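\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Extractors against bounded quantum storage\\ need not be quantum-proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

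\begin{document}
\maketitle

\begin{abstract}
Quantum side information $E$ about an $n$-bit source $X$ can be
limited either through the number $H_0(E)$ of qubits it occupies or
through the conditional min-entropy $\Hmin(X|E)$. De, Portmann, Vidick
and Renner upgraded the security of Trevisan's extractor from the first
model to the second, and left open whether every extractor admits such
an upgrade.

We show that the upgrade can fail by a nearly maximal margin. For all
constants $1/2<\alpha<1$ and $\delta>0$, there is an extractor with
poly-logarithmic seed which outputs $\alpha n-O(\log n)$ almost uniform
bits whenever $\Hmin(X)-H_0(E)\geq\alpha n$, but has error $1-o(1)$ on
a state with $\Hmin(X|E)\geq n-n^\delta$. This extractor is not
explicit. An explicit one, with logarithmic seed, resists
$n^{1-\delta}$ qubits and is broken in the same way. As a by-product we
obtain a (non-explicit) total Boolean function whose one-way
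communication complexity is at most $n^\delta$ bits with shared
entanglement, and at least $(1/2-o(1))n$ qubits without it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A strong extractor uses a short public seed $Y$ to turn a weakly random
$n$-bit string $X$ into an almost uniform $m$-bit string $\Ext(X,Y)$.
In cryptography the output must look uniform to an adversary who holds
a quantum system $E$ correlated with $X$. Two forms of this requirement
are in use. The \emph{bounded storage} criterion charges the adversary
for the number $H_0(E)$ of qubits she keeps:
\begin{equation}\label{eq:storage}
 \Hmin(X)-H_0(E)\geq k\ \implies\ \Ext(X,Y)\text{ is almost uniform given }YE.
\end{equation}
The \emph{min-entropy} criterion charges her only for her ability to
guess $X$:
\begin{equation}\label{eq:minent}
 \Hmin(X|E)\geq k\ \implies\ \Ext(X,Y)\text{ is almost uniform given }YE.
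\end{equation}
We call an extractor \emph{storage-proof} in the first case and
\emph{quantum-proof} in the second. Since
$\Hmin(X|E)\geq\Hmin(X)-H_0(E)$, Criterion~\eqref{eq:minent} implies
Criterion~\eqref{eq:storage}. Applications such as quantum key
distribution need~\eqref{eq:minent}, because nothing in them limits the
size of the adversary's memory.

Trevisan's extractor~\cite{Tre01} was first analyzed against bounded
quantum storage~\cite{Ta09,DV10}. De, Portmann, Vidick and
Renner~\cite{DPVR12} then proved that it is quantum-proof. The widest
possible improvement of their result would be a theorem
deducing~\eqref{eq:minent} from~\eqref{eq:storage} for every extractor.
Such a theorem holds, with a small loss in the parameters, if $E$ is
classical or if $m=1$~\cite{KT08}. The introduction of~\cite{DPVR12}
leaves the general case open. It exhibits states on which the two
entropy measures differ, but such states do not by themselves give an
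extractor which meets one criterion and violates the other.

We construct such extractors. We also determine, up to a factor
$m^\delta$, how much min-entropy an adversary can be allowed to remove
when only storage security is known.

\subsection{Related results}

Gavinsky et al.~\cite{GKKRW07} gave an extractor which resists
$o(\sqrt n)$ classical bits and is broken by $O(\log n)$ qubits. The
attack uses little memory, so that extractor violates both criteria.
Chakraborty, Banik and de Wolf~\cite{CBW26} separated entangled from
unentangled memories for a two-source extractor, again with an attack of
small dimension. In the positive direction, Berta, Fawzi and
Scholz~\cite{BFS17} showed that quantum side information increases the
error of a $(k,\eps)$-extractor by a factor $O(2^{n-k})$ at most, once
the threshold is raised by one bit. Cheng and Wu~\cite{CW26} recently
proved that extractors against bounded quantum storage are equivalent to
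the matrix samplers studied by Xun and Zuckerman~\cite{XZ25}. Our
examples show that this equivalence does not extend to
Criterion~\eqref{eq:minent}.

The closest work is that of Anselm, Kundu, Lalonde and
Nayak~\cite{AKLN26}. Using subgroup membership~\cite{ALRT11}, they found
a total function on $n$-bit inputs with a one-way protocol of
$O(\log n)$ bits given shared entanglement, which needs
$\Omega(n^{1/3})$ qubits otherwise. Our attack is of the same type as
their protocol. Our lower bound has to do more: it must show that a
whole string is uniform, and it must hold against a linear number of
qubits.

\subsection{Our contribution}

We define a generic scheme (Definition~\ref{def:scheme}) which is broken
by side information that removes little min-entropy
(Proposition~\ref{prop:attack}), but resists all side information of
bounded dimension (Theorem~\ref{thm:security}).
Table~\ref{tab:constructions} lists three instances. The last one
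answers the question of~\cite{DPVR12}. It extracts all but $O(\log n)$
of the $k=\alpha n$ bits promised by~\eqref{eq:storage}, and it
violates~\eqref{eq:minent} even if $k$ is raised to $n-n^\delta$.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|c|}\hline
 & Secure whenever & Broken with $\Hmin(X|E)\geq$ & Output & Seed\\ \hline
Cor.~\ref{cor:explicit} & $\Hmin(X)-H_0(E)\geq n-n^{1-\delta}$ & $n-n^\delta$ & $\geq n^{1-\delta}$ & $\leq\log n$\\ \hline
Cor.~\ref{cor:random} & $\Hmin(X)-2H_0(E)\geq m+O(1)$ & $n-O(n/m^{1-\delta})$ & $m$ & $\log n+O(1)$\\ \hline
Cor.~\ref{cor:all} & $\Hmin(X)-H_0(E)\geq\alpha n$ & $n-n^\delta$ & $\alpha n-O(\log n)$ & $O(\log^3n)$\\ \hline
\end{tabular}
\caption{The separating extractors, for constants $0<\delta<1$ and
$1/2<\alpha<1$. Only the first is explicit. The error is
$n^{-\Omega(\delta)}$ in the first and last rows. The middle row is
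stated for constant error, with $m\leq n$ a sufficiently large multiple
of $3$.}
\label{tab:constructions}
\end{table}

Call $n-\Hmin(X|E)$ the \emph{deficit} of a state. An extractor with
$k\leq(1-\Omega(1))n$ and constant error $\eps$ has error at most
$2\eps+o(1)$ on every state of deficit $o(n/m)$
(Proposition~\ref{prop:transfer}). The middle row of the table shows
that this is optimal up to a factor $m^\delta$, even if the extractor is
known to resist a linear number of qubits.

The same examples separate one-way communication with and without
entanglement by a factor $\Omega(n^{1-\delta})$ for a total function
(Corollary~\ref{cor:communication}). The factor obtained
in~\cite{AKLN26} is $\Omega(n^{1/3}/\log n)$, and no factor can exceed
$n$. Unlike theirs, our separation is not exponential.

\subsection{Proof technique}

The basic block of our source consists of two M\"obius transformations
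$g_0,g_1$ over a large field and $O(M)$ nonzero field elements. The seed
chooses one of $D=M^{t+1}$ products $\beta$ of these elements, where $t$
is a large constant. The output is the transformation
$g_0\mu_\beta g_1$, where $\mu_\beta$ is multiplication by $\beta$.

The cost of the attack is governed by the number of \emph{generators}.
The adversary holds a superposition over an approximate orbit of the
group they generate, and she tests a candidate output by checking that
it preserves this superposition. The orbit starts at a random point.
That point takes many qubits to store, but reveals nothing about the
source.

The storage bound is governed by the number of \emph{products}. We prove
a matrix Chernoff bound for the $D$ possible outputs. As
in~\cite{GLSS18}, the multivariate Golden--Thompson inequality reduces
this to estimating an ordered product of matrices. We choose the
products $\beta$ from a design~\cite{NW94}, ordered in the spirit of the
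generator of Babai, Nisan and Szegedy~\cite{BNS92}. The outputs
preceding a given one then form a few intervals, each of which involves
fewer than half of the factors of its $\beta$. When the dimension is
bounded, we can afford to expand the matrix product into entries at the
ends of these intervals. What remains is a scalar correlation bound,
Proposition~\ref{prop:correlation}, which is our main technical result.
Its proof combines the degree-lowering method of Peluse and
Prendiville~\cite{Pel19,PP24}, an argument of Smolensky~\cite{Smo87},
and mixing in quasirandom groups~\cite{Gow08}.

One block is not enough to defeat linear storage, since the adversary
could then afford the attack. We therefore prove the bound for many
blocks at once, in a form in which their storage costs add up.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:extractors}
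defines the two kinds of extractors and proves the general positive
result. Section~\ref{sec:main} describes and analyzes the generic
scheme, and Section~\ref{sec:concrete} chooses its parameters.
Section~\ref{sec:outlook} lists open problems. The correlation bound is
proved in the appendices.

\section{Technical preliminaries}
\label{sec:prelim}

\subsection{Notation}

Logarithms are binary unless written $\ln$, and $[N]=\{1,\dots,N\}$.
Expectations are over uniform, independent variables unless we say
otherwise. Hilbert spaces have finite dimension. We write $\|\cdot\|$
for the operator norm, $\|\cdot\|_1$ for the trace norm, and
$\rho_{U_m}$ for the fully mixed state on $m$ bits. A function is
\emph{$1$-bounded} if its modulus never exceeds $1$. A function of $K$
variables is \emph{balanced} if its average over any one variable is
zero for all values of the others.

\subsection{Min-entropy}

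All states $\rho_{XE}=\sum_xp_x\ket{x}\langle x|\otimes\rho^x$ are
classical on $X$. We put $H_0(E)=\log\operatorname{rank}\rho_E$ and
$\Hmin(X)=-\log\max_xp_x$.

\begin{deff}[\cite{Ren05}]
$\Hmin(X|E)$ is the largest $k$ for which some state $\sigma_E$
satisfies $\rho_{XE}\leq2^{-k}\id_X\otimes\sigma_E$.
\end{deff}

We use the chain rules $\Hmin(X|E)\geq\Hmin(X)-H_0(E)$ and, for
classical $Z$, $\Hmin(X|EZ)\geq\Hmin(X|E)-H_0(Z)$;
see~\cite{Ren05,DPVR12}.

\section{Extractors}
\label{sec:extractors}

\subsection{Two models of side information}

The \emph{error} of $\Ext:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ on a
state $\rho_{XE}$ is
\[
 \err(\Ext,\rho)=\tfrac12\bigl\|\rho_{\Ext(X,Y)YE}-\rho_{U_m}\otimes\rho_Y\otimes\rho_E\bigr\|_1,
\]
where $Y$ is uniform and independent of $XE$.

\begin{deff}
$\Ext$ is a \emph{$(k,\eps)$-strong extractor} if its error is at most
$\eps$ whenever $E$ is trivial and $\Hmin(X)\geq k$. It is a
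\emph{storage-proof} $(k,\eps)$-strong extractor if this bound holds
whenever $\Hmin(X)-H_0(E)\geq k$, and a \emph{quantum-proof} one if it
holds whenever $\Hmin(X|E)\geq k$.
\end{deff}

A \emph{test of dimension $N$} is a family $P$ of $N\times N$ matrices
$0\leq P_y(z)\leq\id$, indexed by seeds $y$ and outputs $z$. By the
variational formula for the trace distance,
\begin{equation}\label{eq:test}
 \err(\Ext,\rho)=\max_P\sum_xp_x\E_y\tr\Bigl[\rho^x\Bigl(P_y(\Ext(x,y))-\E_zP_y(z)\Bigr)\Bigr],
\end{equation}
where $P$ ranges over tests acting on the support of $\rho_E$.

\subsection{What carries over to the min-entropy model}

Every storage-proof extractor is in particular a strong extractor, and
this already gives some protection against side information of any
dimension. The next statement is an extractor version of Aaronson's
simulation of quantum messages~\cite{Aar05}, proved with the potential
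function of online state learning~\cite{ACHKN18}. We include it as the
benchmark for our examples.

\begin{prop}\label{prop:transfer}
Let $\Ext$ be a $(k,\eps)$-strong extractor with $m$ output bits, and
suppose that $r=\lfloor(n-k-\log1/\eps)/(m+2)\rfloor\geq1$. Then for
every $c>0$ it is a quantum-proof
$(n-c,\,2\eps+2\sqrt{c/r})$-strong extractor.
\end{prop}

\begin{proof}
We may assume $\theta=\sqrt{c/r}\leq1$. Let
$\rho_{XE}\leq2^c\rho_{U_n}\otimes\sigma$, and restrict $E$ to the
support of $\sigma$. Take a test attaining~\eqref{eq:test} and put
$F_y(z)=P_y(z)-\E_{z'}P_y(z')$. For uniform $x$ and seeds
$y_1,\dots,y_r$, let
\[
 F_i=F_{y_i}(\Ext(x,y_i)),\qquad
 W_i=\exp\Bigl(\ln\sigma+\theta\sum_{j\leq i}F_j\Bigr),\qquad
 Z_i=\E\tr W_i.
\]
The Golden--Thompson inequality and
$e^{\theta F_i}\leq(1+\theta^2)\id+\theta F_i$ give
\[
 Z_i\leq(1+\theta^2)Z_{i-1}+\theta\E\tr(W_{i-1}F_i).
\]
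Fix $y_1,\dots,y_{i-1}$ and partition the inputs $x$ according to the
corresponding outputs. The matrix $W_{i-1}$ is constant on each cell. On
a cell of size at least $2^k$, apply the extractor property to the
$[0,1]$-valued function $\tr(W_{i-1}P_y(z))/\tr W_{i-1}$. It bounds the
mean of $\tr(W_{i-1}F_i)$ by $\eps\tr W_{i-1}$. The smaller cells have
total probability at most $2^{rm+k-n}$, and $\tr W_{i-1}\leq4^r$, so
they contribute at most $\eps$. Hence
$Z_i\leq(1+\theta^2+\theta\eps)Z_{i-1}+\theta\eps$. As $Z_0=1$, we get
$\ln Z_r\leq r(\theta^2+2\theta\eps)$.

The relative entropy of $\rho_{XE}$ with respect to
$\rho_{U_n}\otimes\sigma$ is at most $c\ln2$ nats. For fixed seeds, the
Gibbs variational principle therefore gives
\[
 \theta\sum_xp_x\tr\Bigl(\rho^x\sum_iF_i\Bigr)\leq c\ln2+\ln\E_x\tr W_r.
\]
Averaging over the seeds yields
$\theta r\cdot\err(\Ext,\rho)\leq c+r(\theta^2+2\theta\eps)$, which is
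the claim.
\end{proof}

\section{Separating extractors from M\"obius maps and ordered designs}
\label{sec:main}

Throughout, $t\geq1$ is a fixed integer and $s=2t+1$. Implicit constants
may depend on $t$.

\subsection{Description of the construction}

Let $\F$ be the field with $q=2^\ell\geq8$ elements. The group
$G=\mathrm{SL}_2(\F)\cong\mathrm{PGL}_2(\F)$ acts on
$\Omega=\F\cup\{\infty\}$ by M\"obius transformations, and two distinct
elements agree on at most two points. It contains the maps
$\mu_\beta(\omega)=\beta\omega$ for $\beta\in\F^*$ and
$\tau_v(\omega)=\omega+v$ for $v\in\F$.

Set $m=3\ell$. We encode
$\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)\in\mathrm{SL}_2(\F)$
as $(a,b,c)$ if $a\neq0$, and as $(0,b,d)$ otherwise. This identifies
$G$ with a subset of $\{0,1\}^m$ of density $1-q^{-2}$.

Next we describe the design. Let $\nu\geq s$ be a power of two, identify
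$[s]$ with a subset of $\F_\nu$, and put
\[
 M=\nu^{t+1},\qquad D=M^{t+1},\qquad \cL=[s]\times\F_\nu^{t+1}.
\]
There are $M$ polynomials of degree at most $t$ over $\F_\nu$. Order
them arbitrarily, and list the $(t+1)$-tuples of such polynomials
lexicographically. If the $a$th tuple is $(p_1,\dots,p_{t+1})$, let
\[
 S_a=\{(i,p_1(i),\dots,p_{t+1}(i)):i\in[s]\}\subset\cL,\qquad a\in[D].
\]

\begin{lem}\label{lem:design}
For every $a\in[D]$, the set $[a-1]$ can be partitioned into at most
$(t+1)M$ intervals $I$, each satisfying
$|S_a\cap\bigcup_{a'\in I}S_{a'}|\leq t$.
\end{lem}

\begin{proof}
Group the tuples preceding $(p_1,\dots,p_{t+1})$ by the first position
$j$ at which they differ from it, and by their entry $p'_j$ there. Each
group is an interval. Its sets can contain the $i$th element of $S_a$
only if $p_j(i)=p'_j(i)$, which holds for at most $t$ values of $i$.
\end{proof}

\begin{deff}[generic scheme]\label{def:scheme}
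A \emph{block} is an element $u=(g_0,g_1,b)$ of
$\cU=G\times G\times(\F^*)^{\cL}$. For $a\in[D]$ let
\[
 z_a(u)=g_0\,\mu_{\beta_a}\,g_1,\qquad\beta_a=\prod_{l\in S_a}b_l.
\]
Given a power of two $T$ and a map $\pi:\{0,1\}^n\to\cU^T$, define
\[
 \Ext_\pi(x,(j,a))=z_a(\pi(x)_j),\qquad(j,a)\in[T]\times[D].
\]
The seed length is $d=\log(TD)$.
\end{deff}

\subsection{Analysis}

\subsubsection{Side information of unbounded dimension}

The attack adapts the coset-state test for subgroup
membership~\cite{Wat00,ALRT11,AKLN26}. A box of exponents takes the
place of a small subgroup.

\begin{prop}\label{prop:attack}
For every $\pi$ and $0<\eta\leq1/2$ there are states $\rho^x$, a test
$P$, and $c=O(TM\log^2(1/\eta))$ with the following properties.
\begin{enumerate}
\item Each $\rho^x$ is fully mixed on a subspace whose dimension is a
fraction $2^{-c}$ of the total dimension.
\item For all $x,y,z$, the probability $\tr(\rho^xP_y(z))$ is at least
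$1-\eta$ if $z=\Ext_\pi(x,y)$, and at most $\eta$ otherwise.
\end{enumerate}
For uniform $X$ it follows that $\Hmin(X|E)\geq n-c$ and
$\err(\Ext_\pi,\rho)\geq1-2\eta-2^{-m}$.
\end{prop}

\begin{proof}
Let $r=\lceil3\log1/\eta\rceil$, $L=\lceil rs/\eta\rceil$ and
$A=\{0,\dots,L-1\}^{\cL}$. Given a block $u=(g_0,g_1,b)$, write
$b^\alpha=\prod_lb_l^{\alpha_l}$ for $\alpha\in A$, and define
\[
 \ket{\psi_{u,\omega}}=\frac1{\sqrt{2|A|}}\sum_{\alpha\in A}
 \Bigl(\ket{0,\alpha,g_1^{-1}(b^\alpha\omega)}+\ket{1,\alpha,g_0(b^\alpha\omega)}\Bigr),
 \qquad\omega\in\Omega.
\]
These $q+1$ unit vectors have disjoint supports, in a space of dimension
$2|A|(q+1)$. Let $\sigma_u$ be their uniform mixture, and let
$\rho^x=\bigotimes_{j\in[T]}\sigma_{\pi(x)_j}^{\otimes r}$. The first
property holds with $c=Tr(1+sM\log L)$.

For $a\in[D]$ and $z\in G$, let $V_{a,z}$ be the involution
\[
 \ket{0,\alpha,\omega}\longleftrightarrow\ket{1,\alpha',z(\omega)},
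\]
where $\alpha'$ is obtained by adding $1$ modulo $L$ to the coordinates
of $\alpha$ in $S_a$. Then
\[
 \tr(\sigma_uV_{a,z})=\Pr_{\alpha,\omega}\bigl[zg_1^{-1}(b^\alpha\omega)=g_0(b^{\alpha'}\omega)\bigr].
\]
With probability at least $1-s/L$ no coordinate wraps around. In that
case $b^{\alpha'}=\beta_ab^\alpha$, and the event says that $z$ and
$z_a(u)$ agree at the uniform point $g_1^{-1}(b^\alpha\omega)$. The
trace is therefore at least $1-s/L$ if $z=z_a(u)$. Otherwise it is at
most $s/L+2/(q+1)\leq1/2$.

On seed $(j,a)$, the test rejects every $z\notin G$. For $z\in G$ it
measures $V_{a,z}$ on the $r$ copies belonging to block $j$, and accepts
if all outcomes are $+1$. It rejects the true output with probability at
most $rs/L\leq\eta$. It accepts any other string with probability at
most $(3/4)^r\leq\eta$.

Finally, the first property gives
$\rho_{XE}\leq2^{c-n}\id_X\otimes\sigma_E$ with $\sigma_E$ fully mixed.
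The bound on the error follows from the second property
and~\eqref{eq:test}.
\end{proof}

\subsubsection{Side information of bounded dimension}

We first state the correlation bound. Let $K\geq1$ and
$b=(b_1,\dots,b_s)$, where each $b_i$ is now a vector in $(\F^*)^K$. Put
$\beta=b_1\cdots b_s$. All operations in $\F^K$ and $G^K$ are
coordinatewise. Let $v$ be a further variable with any finite range. We
call $\Phi(b,v)$ a \emph{cylinder function} if it is a product of
$1$-bounded functions, each depending only on $v$ and on at most $t$ of
the vectors $b_i$.

\begin{prop}\label{prop:correlation}
There are $\gamma>0$ and $q_0$, depending only on $t$, such that the
following holds for all $q=2^\ell\geq q_0$ and $K\geq1$. If
$f:G^K\to\mathbb C$ is $1$-bounded and balanced, and $\Phi$ is a
cylinder function, then
\[
 \Bigl|\E_b\ \E_{g_0,g_1\in G^K}f(g_0\mu_\beta g_1)\,\Phi(b,(g_0,g_1))\Bigr|\leq q^{-\gamma K}.
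\]
\end{prop}

The proof is in Appendix~\ref{app:group}. We also need the multivariate
Golden--Thompson inequality. The form below is the case $p=2$ of the
cited result, followed by Jensen's inequality.

\begin{thm}[{\cite[Corollary 3.3]{SBT17}}]\label{thm:sbt}
There is a real random variable $\theta$ such that all Hermitian
matrices $H_1,\dots,H_D$ satisfy
$\tr\exp(\sum_aH_a)\leq\E_\theta\tr(WW^\dagger)$, where
$W=e^{(1+\mathrm i\theta)H_D/2}\cdots e^{(1+\mathrm i\theta)H_1/2}$.
\end{thm}

For a test $P$ and $\mathbf u=(u_1,\dots,u_T)\in\cU^T$, let
$\lambda_P(\mathbf u)\leq1$ be the largest eigenvalue of
\[
 \E_{j,a}\Bigl[P_{j,a}(z_a(u_j))-\E_{z\in\{0,1\}^m}P_{j,a}(z)\Bigr].
\]
As in the correspondence of~\cite{CW26}, Eq.~\eqref{eq:test} gives
\begin{equation}\label{eq:eigen}
 \err(\Ext_\pi,\rho)\leq\max_P\sum_xp_x\,\lambda_P(\pi(x)),
\end{equation}
with the maximum taken over tests of dimension $2^{H_0(E)}$.

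\begin{thm}\label{thm:security}
There is $\kappa\in(0,1)$, depending only on $t$, with the following
property. Suppose that $B>0$ and
\[
 MD\leq\kappa\ell,\qquad2^{-D}\leq\eps\leq1/2,\qquad T\geq1800\,\eps^{-5}(1+B/D).
\]
Then every test $P$ of dimension $N\leq2^B$ satisfies
$\Pr_{\mathbf u\in\cU^T}[\lambda_P(\mathbf u)>5\eps]\leq2^{-B}$.
\end{thm}

For constant error and large $T$, the scheme thus resists about $TD$
qubits, while the attack has a deficit of about $TM$.

\begin{proof}
Let $K$ be the least even integer with $K\geq\eps^{-1}(1+B/D)$. Then
\[
 \eps K\geq1,\qquad B\leq\eps KD,\qquad T\geq900K/\eps^4.
\]
Define Hermitian matrices of norm at most $1$ by
\[
 F_{j,a}=P_{j,a}(z_a(u_j))-\E_{z\in G}P_{j,a}(z),\qquad H_a=\E_{j\in[T]}F_{j,a}.
\]
Fix $\theta\in\mathbb R$. Let $W_0=\id$,
$W_a=e^{(1+\mathrm i\theta)KH_a/2}W_{a-1}$, and
$Z_a=\E_{\mathbf u}\tr(W_aW_a^\dagger)$. We claim that
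\begin{equation}\label{eq:recursion}
 Z_a\leq(e^{\eps K}+1)Z_{a-1}+1.
\end{equation}

Write $W=W_{a-1}$, so that
$Z_a=\E_{\mathbf u}\tr(e^{KH_a}WW^\dagger)$. Since $K$ is even, every
$x\in[-1,1]$ satisfies $e^{Kx}\leq e^{\eps K}+(e/\eps)^Kx^K$. Applying
this to $H_a$ and expanding $H_a^K$ gives
\begin{equation}\label{eq:expand}
 Z_a\leq e^{\eps K}Z_{a-1}+(e/\eps)^K\E_{j_1,\dots,j_K\in[T]}
 \Bigl|\E_{\mathbf u}\tr\bigl(F_{j_1,a}\cdots F_{j_K,a}WW^\dagger\bigr)\Bigr|.
\end{equation}
Let $J\subseteq[T]$ be the set of indices that occur exactly once among
$j_1,\dots,j_K$.

If $|J|<K/2$, the tuple has fewer than $3K/4$ distinct entries, so more
than $K/4$ of its entries repeat an earlier one. This has probability at
most $2^K(K/T)^{K/4}\leq(\eps/e)^K$. The absolute value
in~\eqref{eq:expand} never exceeds $Z_{a-1}$. These tuples therefore add
at most $Z_{a-1}$ to the right-hand side.

Now let $|J|\geq K/2$. Fix the blocks $u_j$ with $j\notin J$. In the
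other blocks, fix the field elements indexed by $\cL\setminus S_a$. The
remaining variables are $g_0,g_1\in G^J$ and $s$ vectors
$b_1,\dots,b_s\in(\F^*)^J$, one for each element of $S_a$.

By Lemma~\ref{lem:design}, $W$ is a product of at most $(t+1)M$
matrices, one for each interval $I$. The matrix of $I$ has norm at most
$e^{K|I|/2}$ and depends on at most $t$ of the vectors $b_i$. Treat
$F_{j_1,a}\cdots F_{j_K,a}$ as one more matrix. Each of its entries is a
$1$-bounded function of $(z_a(u_j))_{j\in J}=g_0\mu_\beta g_1$. This
function is balanced, because each $j\in J$ occurs in a single factor,
and that factor has mean zero over $G$.

Expanding the trace into entries thus gives at most $N^{2(t+1)M+1}$
terms, each of the form $e^{KD}f\Phi$ with $f$ and $\Phi$ as in
Proposition~\ref{prop:correlation}. We apply that proposition with $|J|$
coordinates; taking $\kappa$ small ensures $q\geq q_0$. The tuples with
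$|J|\geq K/2$ then contribute at most
\[
 (e/\eps)^K\,N^{2(t+1)M+1}\,e^{KD}\,q^{-\gamma K/2}
\]
to~\eqref{eq:expand}. Since $\log1/\eps\leq D$ and $\log N\leq KD$, the
logarithm of this quantity is at most $K\cdot(O(MD)-\gamma\ell/2)$. It
is negative if $\kappa$ is small enough, which
proves~\eqref{eq:recursion}.

From $Z_0=N$ and $\eps K\geq1$ we get
$Z_D\leq N(e^{\eps K}+2)^D\leq Ne^{2\eps KD}$. This holds for every
$\theta$, so Theorem~\ref{thm:sbt} gives
\[
 \E_{\mathbf u}\tr\exp\Bigl(K\sum_aH_a\Bigr)\leq Ne^{2\eps KD}.
\]
The means of $P_{j,a}$ over $G$ and over $\{0,1\}^m$ differ in norm by
at most $q^{-2}\leq\eps$. Hence $\lambda_P(\mathbf u)>5\eps$ implies
that $\sum_aH_a$ has an eigenvalue above $4\eps D$. By Markov's
inequality this has probability at most
$Ne^{-2\eps KD}\leq2^Be^{-2B}\leq2^{-B}$.
\end{proof}

\section{Concrete constructions}
\label{sec:concrete}

Given $t$ and a sufficiently large $\ell$, we always take $\nu$ to be
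the largest power of two with $MD\leq\kappa\ell$. Then
\begin{equation}\label{eq:params}
 M=\Theta(\ell^{1/(t+2)}),\qquad D=\Theta(\ell/M).
\end{equation}
We take $T$ to be the least power of two allowed by
Theorem~\ref{thm:security}. It remains to choose $t,\ell,\eps,B$ and
$\pi$.

\subsection{An explicit extractor}

\begin{cor}\label{cor:explicit}
For every constant $0<\delta<1$ and all large $n$, there is a
polynomial-time storage-proof $(n-n^{1-\delta},n^{-\delta/40})$-strong
extractor with $d\leq\log n$ and $m\geq n^{1-\delta}$, whose error is at
least $1-1/n$ on a state with $\Hmin(X|E)\geq n-n^\delta$.
\end{cor}

\begin{proof}
Take $t\geq8/\delta$, $\ell=\lceil n^{1-\delta/2}\rceil$,
$\eps=n^{-\delta/40}/6$ and $B=2n^{1-\delta}$. By~\eqref{eq:params},
$M=O(n^{\delta/8})$ and $D\geq B$, so $T=O(n^{\delta/8})$. Both $TD$ and
$\log|\cU^T|$ are $O(TM\ell)=o(n)$.

Let $\pi$ read $x$ as an integer, reduce it modulo $|\cU^T|$, and decode
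the result in mixed radix. Every point has at most $2^{n+1}/|\cU^T|$
preimages. By Theorem~\ref{thm:security}, a test of dimension at most
$2^B$ has $\lambda_P(\pi(x))>5\eps$ for at most $2^{n+1-B}$ inputs $x$.
If $\Hmin(X)-H_0(E)\geq n-B/2$, then $H_0(E)\leq B$ and
$p_x\leq2^{B/2-n}$. So~\eqref{eq:eigen} bounds the error by
$5\eps+2^{1-B/2}\leq6\eps$.

Proposition~\ref{prop:attack} with $\eta=1/(3n)$ gives the attack, with
$c=O(n^{\delta/4}\log^2n)$.
\end{proof}

\subsection{Linear storage}

To resist more storage we use more blocks than $n$ bits can describe,
and choose $\pi$ at random. The proof is a union bound over a net of
tests. The factor $2$ that it puts in front of $H_0(E)$ also appears in
the existence bound for matrix samplers in~\cite{XZ25}.

\begin{cor}\label{cor:random}
For every $0<\delta<1$ there is a constant $C$ with the following
property. Let $n\geq m\geq C$, with $m$ divisible by $3$, and let
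$1/m\leq\eps\leq1/2$. Then there is a function
$\Ext:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ with
$d\leq\log n+5\log1/\eps+C$ such that
\begin{enumerate}
\item its error is at most $\eps$ whenever
$\Hmin(X)-2H_0(E)\geq m+7\log1/\eps+C$;
\item its error is at least $1-1/m$ on a state with $X$ uniform and
$\Hmin(X|E)\geq n-\eps^{-5}n/m^{1-\delta}$.
\end{enumerate}
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:security} with $t\geq4/\delta$, $\ell=m/3$,
$B=2n$ and error parameter $\eps'=\eps/8$. Then $TD=O(\eps^{-5}n)$,
which gives the seed length. For any $\pi$,
Proposition~\ref{prop:attack} with $\eta=1/(3m)$ has
\[
 c=O\bigl(\eps^{-5}n(M/D)\log^2m\bigr)=O\bigl(\eps^{-5}n\,m^{\delta/2-1}\log^2m\bigr).
\]
This proves the second claim when $C$ is large.

For the first, fix $N\leq2^n$. The matrices between $0$ and $\id$ form
an operator-norm ball of radius $1/2$ in a real space of dimension
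$N^2$. This ball has an $\eps'$-net of size at most $(2/\eps')^{N^2}$.
We obtain a family of at most $2^{\Lambda N^2}$ tests, where
\[
 \Lambda=TD\,2^m\log(2/\eps')=O(\eps^{-6}n2^m),
\]
such that every test $P$ of dimension $N$ satisfies
$|\lambda_P-\lambda_{P'}|\leq2\eps'$ everywhere, for some $P'$ in the
family.

Choose the values $\pi(x)$ independently and uniformly, and let
$r_N=\lceil\Lambda N^2/n\rceil+2$. For a fixed $P'$, the probability
that $\lambda_{P'}(\pi(x))>5\eps'$ for at least $r_N$ inputs is at most
\[
 (2^n\cdot2^{-2n})^{r_N}\leq2^{-\Lambda N^2-2n}.
\]
By a union bound over $P'$ and $N\leq2^n$, some $\pi$ avoids all these
events. For this $\pi$ and $N=2^{H_0(E)}$, Eq.~\eqref{eq:eigen} bounds
the error by $7\eps'+r_N2^{-\Hmin(X)}$. Since
$r_N=O(\eps^{-6}2^mN^2)$, the hypothesis makes the last term at most
$\eps'$.
\end{proof}

\begin{rem}
Fix a small constant $\eps$, and let $n$ be large and $m\leq n/10$. This
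extractor is then storage-proof for $k=0.6n$, and it is broken by a
deficit of $O(n/m^{1-\delta})$. By Proposition~\ref{prop:transfer}, every
extractor with this $k$ has error at most $3\eps$ up to a deficit of
$\Omega(n/m)$. So the exponent of $m$ in that proposition cannot be
improved, even for storage-proof extractors.
\end{rem}

\subsection{Extracting all the entropy}

We can lengthen the output with Trevisan's extractor. By
\cite[Corollary 5.4]{DPVR12}, there is a quantum-proof
$(m+4\log1/\eps+O(1),\eps)$-strong extractor with $m$ output bits and
seed length $O(\log^2(n/\eps)\log m)$.

\begin{cor}\label{cor:all}
For all constants $1/2<\alpha<1$ and $0<\delta<1$, and all large $n$,
there is a storage-proof $(\alpha n,n^{-\delta/20})$-strong extractor
with $m=\alpha n-O(\log n)$ and $d=O(\log^3n)$, whose error is
$1-O(1/n)$ on a state with $\Hmin(X|E)\geq n-n^\delta$.
\end{cor}

\begin{proof}
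Let $\Ext_1$ be given by Corollary~\ref{cor:random} with $\delta/2$ in
place of $\delta$, error $\eps=n^{-\delta/20}/2$, and output length
$m_1=(\alpha-1/2)n+O(1)$. It has error $1-O(1/n)$ on a state of deficit
$O(n^{3\delta/4})$. Let $\Ext_2$ be the quantum-proof extractor above,
with threshold $\alpha n-m_1$ and error $\eps$. Output both values,
using independent seeds $Y_1,Y_2$. The attack on $\Ext_1$ still applies.

Suppose that $\Hmin(X)-H_0(E)\geq\alpha n$. Then
$H_0(E)\leq(1-\alpha)n$, so $\Hmin(X)-2H_0(E)\geq(2\alpha-1)n$. Hence
$\Ext_1$ has error at most $\eps$. By the chain rules, $X$ has
min-entropy at least $\alpha n-m_1$ given $E$, $Y_1$ and
$\Ext_1(X,Y_1)$. Hence $\Ext_2$ has error at most $\eps$ given these
systems. The triangle inequality bounds the total error by $2\eps$.
\end{proof}

\subsection{One-way communication}

\begin{cor}\label{cor:communication}
For every constant $0<\delta<1$ and all large $n$, there is a total
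function $f:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ with the following
properties for one-way protocols with error $1/3$. With shared
entanglement, $n^\delta$ classical bits suffice. Without it,
$(1/2-o(1))n$ qubits are necessary, even with public coins. There is
also a polynomial-time computable $f$ with the same upper bound and a
lower bound of $n^{1-\delta}$.
\end{cor}

\begin{proof}
Take $\Ext$ from Corollary~\ref{cor:random} with $\delta/4$ in place of
$\delta$, $\eps=1/4$ and $m=\Theta(n^{1-\delta/2})$, so that
$c=O(n^{3\delta/4})$. Alice holds $x$. Bob holds $(y,z)$, padded to $n$
bits, and must decide whether $z=\Ext(x,y)$.

The upper bound uses remote state preparation, as in~\cite{AKLN26}. The
players share $\lceil2^{c+3}\rceil$ maximally entangled states. On each,
Alice measures the complex conjugate of the projector onto the support
of the state $\rho^x$ from Proposition~\ref{prop:attack}. Each
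measurement succeeds with probability $2^{-c}$, and then leaves Bob with
$\rho^x$. One of them succeeds except with probability at most $e^{-8}$.
Alice sends its index, using $c+O(1)$ bits, and Bob applies the test.

Conversely, a protocol accepts the true output with probability at least
$2/3$, and a uniform $z$ with probability at most $1/3+2^{-m}$. For
uniform $X$, some value of the public coins keeps this gap above $1/4$.
Alice's message $E$ must then satisfy $2H_0(E)\geq n-m-O(1)$. The
explicit function is obtained in the same way from
Corollary~\ref{cor:explicit}.
\end{proof}

\section{Outlook}
\label{sec:outlook}

Our examples stop at storage rate $1/2$, because a test of dimension $N$
has on the order of $N^2$ parameters for each seed and output. We do not
know whether Corollary~\ref{cor:all} holds for every $\alpha>0$, or
whether it can be made explicit.

The exponent $\gamma$ in Proposition~\ref{prop:correlation} deteriorates
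very quickly with $t$, and we have treated $t$ as a constant. It remains
open whether an extractor can resist a linear number of qubits and be
broken by a poly-logarithmic deficit.

Finally, we have separated the two criteria for particular functions. As
noted in~\cite{DPVR12}, bounding the storage is not known to permit
shorter seeds, and our results do not settle that question.

\appendix

\section{A correlation bound for random lines}
\label{app:lines}

Let $R=\F^K$. As before, $b=(b_1,\dots,b_s)$ with $b_i\in(\F^*)^K$, and
$\beta=\beta(b)=b_1\cdots b_s$. In this appendix $v=(v_0,v_1)\in R^2$,
and the functions that we average are real. Let $\cC$ be the convex hull
of the cylinder functions $\Phi(b,v)$ with real factors. It is closed
under products, negation, and translation of $v$. Recall that $R$ has
characteristic $2$.

\begin{prop}\label{prop:lines}
There are $\gamma_1>0$ and $q_1$, depending only on $t$, such that the
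following holds for all $q=2^\ell\geq q_1$ and $K\geq1$. Let
$\Phi\in\cC$. For each $b$, let $f_b:R\to[-1,1]$ be balanced as a
function of the $K$ coordinates. Then
\[
 \Bigl|\E_{b,v}f_b(v_0+\beta v_1)\,\Phi(b,v)\Bigr|\leq q^{-\gamma_1K}.
\]
\end{prop}

\subsection{Tools and conventions}

\paragraph{The box inequality.}
Let $a=(a_1,\dots,a_r)$ consist of independent random variables, and let
$\phi_i(a)$ be $1$-bounded and independent of $a_i$. Applying
Cauchy--Schwarz $r$ times~\cite{BNS92} gives, for any real $g$,
\begin{equation}\label{eq:box}
 \Bigl|\E_ag(a)\prod_i\phi_i(a)\Bigr|^{2^r}\leq\E_{a^0,a^1}\prod_{\omega\in\{0,1\}^r}g(a^\omega),
 \qquad a^\omega=(a_1^{\omega_1},\dots,a_r^{\omega_r}).
\end{equation}
By Jensen's inequality, this remains true if further variables are
averaged inside both expectations without being duplicated.

For $J\subseteq[s]$, a \emph{$J$-box} is a family
$(b^\omega)_{\omega\in\{0,1\}^J}$ obtained by choosing two values
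$b_i^0,b_i^1$ for each $i\in J$, and one value for each other $i$. If
$|J|=t+1$, every factor of a cylinder function misses some $b_i$ with
$i\in J$. So for $\Phi\in\cC$,
\begin{equation}\label{eq:Jbox}
 \Bigl|\E_{b,v}g(b,v)\Phi(b,v)\Bigr|^{2^{t+1}}\leq\E_{J\text{-box}}\ \E_v\prod_\omega g(b^\omega,v).
\end{equation}

\paragraph{Gowers norms.}
Let $\chi(w)=(-1)^{\mathrm{Tr}(w_1+\dots+w_K)}$, where
$\mathrm{Tr}:\F\to\F_2$ is the field trace, and let
$\hat f(\xi)=\E_wf(w)\chi(\xi w)$. The \emph{weight} of $\xi\in R$ is
its number of nonzero coordinates. If $f$ is balanced, then
$\hat f(\xi)=0$ unless $\xi$ has weight $K$. For $h\in R^j$ put
\[
 \Delta_hf(w)=\prod_{\omega\in\{0,1\}^j}f(w+\omega\cdot h),\qquad
 \sU_j(f)=\E_{w,h}\Delta_hf(w).
\]
We use the following standard facts~\cite[Section 11.1]{TV06}. First,
$\sU_{j+2}(f)=\E_{h\in R^j}\sU_2(\Delta_hf)$. Second,
$\sU_2(f)\leq\max_\xi\hat f(\xi)^2$ if $f$ is $1$-bounded. Third, for
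$j\geq2$, multiplying $f$ by a character does not change $\sU_j(f)$.
Finally, the Gowers--Cauchy--Schwarz inequality states that
$|\E_{w,h}\prod_\omega f_\omega(w+\omega\cdot h)|\leq\prod_\omega\sU_j(f_\omega)^{1/2^j}$.

\paragraph{Asymptotic conventions.}
We prove Proposition~\ref{prop:lines} by contradiction. If it fails,
there is a sequence of counterexamples with $q\to\infty$, arbitrary
$K\geq1$, and correlation at least $q^{-o(K)}$. In the rest of this
appendix all objects depend on the index of such a sequence, and $o(K)$
denotes a quantity whose ratio to $K$ tends to zero.

Call a quantity \emph{large} if it is at least $q^{-o(K)}$. For example,
$2^{-O(K)}$ is large, and so is a product of boundedly many large
quantities. A set is \emph{dense} if its density is large. A function is
\emph{large on a set} if one large lower bound holds throughout the set.
A $1$-bounded function with large mean is large on a dense set.

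We also use the following observation. Suppose that each of the $K$
coordinates is \emph{degenerate} independently with probability
$O(1/q)$. More than $r$ coordinates are then degenerate with probability
at most $2^{O(K)}q^{-r}$. Consequently:
\begin{itemize}
\item[$(*)$] If a $1$-bounded random variable has large mean, there is
$r=o(K)$ such that its mean stays large when it is set to zero on all
outcomes with more than $r$ degenerate coordinates.
\end{itemize}

\subsection{Characters}

We first treat the case in which $f_b$ is a character. This is the only
step that needs $s>2t$.

\begin{lem}\label{lem:characters}
Let $\Phi_\alpha\in\cC$, where $\alpha$ ranges over a finite set, and
let $\xi(\alpha,b)\in R$. Suppose that
\[
 \Bigl|\E_v\Phi_\alpha(b,v)\,\chi\bigl(\xi(\alpha,b)(v_0+\beta v_1)\bigr)\Bigr|
\]
is large on a dense set $A$ of pairs $(\alpha,b)$. Then there is
$\zeta\in R$ of weight $o(K)$ such that $\xi(\alpha,b)=\zeta$ on a dense
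subset of $A$.
\end{lem}

\begin{proof}
Let $k^*$ be a median of the weight of $\xi$ on $A$. At most
$2^Kq^{k^*}$ elements of $R$ have weight at most $k^*$. By the
pigeonhole principle it is therefore enough to show that $k^*=o(K)$.

Keep the pairs of weight at least $k^*$, and fix an $\alpha$ for which
the remaining $b$ form a dense set $A_0$. We drop $\alpha$ from the
notation and put $\eta(b)=(\xi(b),\beta(b)\xi(b))\in R^2$. It suffices
to find one $b\in A_0$ for which $\xi(b)$ has weight $o(K)$.

\emph{Step 1: making $\eta$ sum to zero on boxes.}
Let $A'\subseteq A_0$ be dense and let $|J|=t+1$.
Apply~\eqref{eq:Jbox} to $g(b,v)=\sigma(b)\chi(\eta(b)\cdot v)$. Here
$\sigma$ vanishes outside $A'$, and on $A'$ it is the sign of the
expectation in the hypothesis. The left-hand side is large. Averaging
over $v$ on the right shows that, with large probability, a random
$J$-box lies in $A'$ and satisfies $\sum_\omega\eta(b^\omega)=0$.

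Fix the values $(b_i^1)_{i\in J}$ so that this probability remains
large. The corners $b=b^{0\cdots0}$ of the successful boxes form a dense
set $A''\subseteq A'$. On this set
$\eta(b)=\sum_{\omega\neq0}\eta(b^\omega)$. As a function of $b$, each
summand is independent of some $b_i$ with $i\in J$. Hence $\eta$ sums to
zero over \emph{every} $J$-box contained in $A''$.

This property passes to subsets. Treating all $J$ of size $t+1$ in turn,
we obtain a dense set $A_1\subseteq A_0$ which has it for every such
$J$.

\emph{Step 2: one full box.}
By~\eqref{eq:box}, a random $[s]$-box lies in $A_1$ with large
probability. Call a coordinate degenerate if $b_i^0$ and $b_i^1$ agree
in it for some $i$. By $(*)$, some $[s]$-box in $A_1$ has only $o(K)$
degenerate coordinates. We show that $\xi(b^\omega)$ vanishes in every
other coordinate, which finishes the proof.

Fix such a coordinate. Let $p(\omega)$ and $e_i(\omega)$ be the entries
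of $\xi(b^\omega)$ and $b_i^{\omega_i}$ in it, and put
$e_I=\prod_{i\in I}e_i$. By Step~1, both $p$ and $e_{[s]}p$ sum to zero
on every subcube of $\{0,1\}^s$ of dimension $t+1$. In characteristic
$2$, the coefficient of $\prod_{i\in I}\omega_i$ in the multilinear
expansion of a function is its sum over the subcube of points supported
in $I$. So both functions have degree at most $t$.

We conclude as Smolensky does~\cite{Smo87}. Each $e_i$ is a nonconstant,
nowhere vanishing function of $\omega_i$. Thus $\{1,\omega_i\}$,
$\{1,e_i\}$ and $\{1,1/e_i\}$ span the same space over $\F$. It follows
that the $e_I$ form a basis of the functions $\{0,1\}^s\to\F$, and that
the functions of degree at most $t$ form the space
\[
 \operatorname{span}\{e_I:|I|\leq t\}=\operatorname{span}\{1/e_I:|I|\leq t\}.
\]
Expanding $p$ in the second family puts $e_{[s]}p$ in the span of the
$e_I$ with $|I|\geq s-t=t+1$. It also lies in the span of those with
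$|I|\leq t$. So $e_{[s]}p=0$, and hence $p=0$.
\end{proof}

\subsection{Reduction to characters}

\begin{lem}\label{lem:control}
Let $\Phi\in\cC$, let the $f_b$ be $1$-bounded, and put $r=2^{t+1}-1$.
If $|\E_{b,v}f_b(v_0+\beta v_1)\Phi(b,v)|$ is large, then so is
$\E_b\sU_r(f_b)$.
\end{lem}

\begin{proof}
Number the corners of a random $[t+1]$-box from $0$ to $r$. Write $f_i$
and $\beta_i$ for the function and the product at corner $i$, and let
\[
 \Lambda=\E_v\prod_{i=0}^rf_i(v_0+\beta_iv_1).
\]
By~\eqref{eq:Jbox}, $\Lambda$ has large mean, and therefore so does
$\Lambda^{2^r}$.

Fix the box and replace $v$ by $v+\sum_{i=1}^ra_i(\beta_i,1)$, with
uniform $a_i\in R$. For $i\geq1$, the $i$th factor does not depend on
$a_i$. With $I_i=(\beta_0+\beta_i)R$, inequality~\eqref{eq:box} gives
\[
 \Lambda^{2^r}\leq\E_w\ \E_{h\in I_1\times\dots\times I_r}\Delta_hf_0(w)
 =\sum_{\xi_1\in I_1^\perp,\dots,\xi_r\in I_r^\perp}\ \E_w\ \E_{h\in R^r}\Delta_hf_0(w)\prod_i\chi(\xi_ih_i).
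\]
Here $I_i^\perp$ consists of the vectors supported on the coordinates
where $\beta_0=\beta_i$. Write
$\chi(\xi_ih_i)=\chi(\xi_i(w+h_i))\chi(\xi_iw)$ and absorb these
characters into the factors of $\Delta_hf_0(w)$. By the
Gowers--Cauchy--Schwarz inequality, each term of the sum is at most
$\sU_r(f_0)$.

Call a coordinate degenerate if $\beta_0=\beta_i$ in it for some
$i\geq1$. This has probability at most $r/(q-1)$. When $o(K)$
coordinates are degenerate, the sum has $q^{o(K)}$ terms. The claim
follows from $(*)$.
\end{proof}

For $\Phi\in\cC$, define the \emph{dual functions}
\[
 \Psi_b(w)=\E_{v_1}\Phi(b,(w+\beta v_1,v_1)).
\]
They are $1$-bounded, and for every $g:R\to\mathbb R$ they satisfy
\begin{equation}\label{eq:dual}
 \E_wg(w)\Psi_b(w)=\E_vg(v_0+\beta v_1)\Phi(b,v).
\end{equation}
The next proof follows the degree-lowering argument
of~\cite{Pel19,PP24}, with Lemma~\ref{lem:characters} as its input.

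\begin{lem}\label{lem:lowering}
Let $j\geq1$ be fixed. If $\E_b\sU_{j+2}(\Psi_b)$ is large, then so is
$\E_b\sU_{j+1}(\Psi_b)$.
\end{lem}

\begin{proof}
For $h\in R^j$, let $\xi(b,h)$ maximize
$|\widehat{\Delta_h\Psi_b}(\xi)|$. By hypothesis, this maximum is large
on a dense set $A$ of pairs $(b,h)$. Let $\sigma(b,h)$ be the sign of
the coefficient on $A$, and zero elsewhere. Then
\[
 \E_{b,h,w}\sigma(b,h)\,\Delta_h\Psi_b(w)\,\chi(\xi(b,h)w)
\]
is large. In $\Delta_h\Psi_b(w)$, expand the single factor
$\Psi_b(w+h_1+\dots+h_j)$ by its definition, and substitute
$w=v_0+\beta v_1$. For fixed $b$ and $v$, each of the other factors of
$\Delta_h\Psi_b(w)$ misses some $h_i$. Applying~\eqref{eq:box} in $h$
shows that
\[
 \E_{b,h^0,h^1}\Bigl[\prod_\omega\sigma(b,h^\omega)\Bigr]
 \E_v\Phi_{h^0,h^1}(b,v)\,\chi\Bigl(\sum_\omega\xi(b,h^\omega)\,(v_0+\beta v_1)\Bigr)
\]
is large, where
\[
 \Phi_{h^0,h^1}(b,v)=\prod_{\omega\in\{0,1\}^j}\Phi\bigl(b,(v_0+h_1^{\omega_1}+\dots+h_j^{\omega_j},v_1)\bigr)
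\]
belongs to $\cC$. So on a dense set of triples $(b,h^0,h^1)$, all
$(b,h^\omega)$ lie in $A$ and the inner expectation has large absolute
value. By Lemma~\ref{lem:characters} with $\alpha=(h^0,h^1)$, the sum
$\sum_\omega\xi(b,h^\omega)$ equals a fixed $\zeta$ on a dense subset of
these triples.

Fix $h^1$ so that the corresponding pairs $(b,h)=(b,h^0)$ form a dense
set $A'\subseteq A$. On $A'$,
\[
 \xi(b,h)=\zeta+\sum_{\omega\neq0}\xi(b,h^\omega)=\sum_{i=1}^j\xi_i(b,h),
\]
where $\xi_i$ is defined everywhere and does not depend on $h_i$. The
quantity $\widehat{\Delta_h\Psi_b}(\sum_i\xi_i(b,h))^2$ is large on $A'$
and nonnegative elsewhere, so its mean is large. Expanding the square,
this mean equals
\[
 \E_{b,w,h_0,h}\Delta_{(h_0,h)}\Psi_b(w)\prod_{i=1}^j\chi(\xi_i(b,h)h_0).
\]
For fixed $b$ and $w$, every factor except $\Psi_b(w+h_0+\dots+h_j)$
misses one of $h_0,\dots,h_j$. By~\eqref{eq:box}, the $2^{j+1}$th power
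of the mean is at most $\E_b\sU_{j+1}(\Psi_b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lines}]
Suppose that the correlation is large. Let $\sE_i$ average over the
$i$th coordinate of $v_0$, and put $\Pi=\prod_{i=1}^K(1-\sE_i)$. Since
$f_b$ is balanced, this orthogonal projection fixes
$f_b(v_0+\beta v_1)$. Moreover, $2^{-K}\Pi\Phi$ is an average of signed
translates of $\Phi$, so it lies in $\cC$. Replace $\Phi$ by this
function. The correlation remains large, and the dual functions $\Psi_b$
are now balanced.

By~\eqref{eq:dual} and Cauchy--Schwarz,
\[
 \E_{b,w}\Psi_b(w)^2=\E_{b,v}\Psi_b(v_0+\beta v_1)\Phi(b,v)
\]
is large. Lemma~\ref{lem:control} shows that $\E_b\sU_r(\Psi_b)$ is
large. After $r-2$ applications of Lemma~\ref{lem:lowering}, so is
$\E_b\sU_2(\Psi_b)$. Hence there are frequencies $\xi(b)$ such that
$|\hat\Psi_b(\xi(b))|$ is large on a dense set. By~\eqref{eq:dual} and
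Lemma~\ref{lem:characters}, one of these frequencies has weight $o(K)$.
But $\Psi_b$ is balanced, so all of them have weight $K$. This is a
contradiction.
\end{proof}

\section{From lines to M\"obius transformations}
\label{app:group}

We use the character table of $G=\mathrm{SL}_2(2^\ell)$; see
\cite[\S38]{Dor71}. The nontrivial irreducible characters have degree
$q-1$, $q$ or $q+1$. On the elements $\tau_w$ with $w\neq0$ they take
the values $-1$, $0$ and $1$, respectively. Consider the operator
\[
 (\mathsf Tf)(z)=\E_{g\in G,\,w\in\F}f(g\tau_wg^{-1}z)
\]
on functions on $G$. It is convolution with a class function. By Schur's
lemma, it acts on the isotypic component of a character $\vartheta$ as
the scalar $1/q+(1-1/q)\vartheta(\tau_1)/\vartheta(1)$. For nontrivial
$\vartheta$ this is $0$, $1/q$ or $2/(q+1)$. So $\mathsf T$ has norm at
most $2/q$ on functions of mean zero.

\begin{proof}[Proof of Proposition~\ref{prop:correlation}]
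Merge the factors of $\Phi$ which depend on the same set of vectors
$b_i$, leaving at most $2^s$ factors. Split these and $f$ into real and
imaginary parts. At the cost of a constant factor in the bound, we may
thus assume that all of them are real.

Replace $g_0$ by $g_0\tau_{v_0}$ and $g_1$ by $\tau_{v_1}g_1$, with
$v\in R^2$ uniform. This does not change the expectation. Since
$\tau_{v_0}\mu_\beta\tau_{v_1}=\tau_{v_0+\beta v_1}\mu_\beta$, the
expectation becomes
\[
 \E_{g_0,g_1}\ \E_{b,v}F(v_0+\beta v_1)\,\Phi'(b,v),\qquad
 F(w)=f(g_0\tau_w\mu_\beta g_1).
\]
Here $F$ also depends on $g_0,g_1,b$. For fixed $g_0,g_1$, the function
$\Phi'$ is a cylinder function.

Let $\sE_i$ now average over the $i$th coordinate of $w$, and decompose
\[
 F=\sum_{I\subseteq[K]}F^I,\qquad F^I=\prod_{i\in I}(1-\sE_i)\prod_{i\notin I}\sE_i\,F.
\]
Suppose that $|I|\geq K/2$. The function $2^{-K}F^I$ is $1$-bounded, and
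it is balanced in the coordinates in $I$. Fix $g_0,g_1$ and all
coordinates of $b$ and $v$ outside $I$. By Proposition~\ref{prop:lines},
$F^I$ contributes at most $2^Kq^{-\gamma_1K/2}$.

Suppose that $|I|<K/2$. The contribution of $F^I$ is at most its $L^2$
norm, taken over $g_0,g_1,b,w$. Let $w'$ be uniform among the vectors
supported outside $I$. Since the $1-\sE_i$ are orthogonal projections,
\[
 \|F^I\|_2^2\leq\Bigl\|\prod_{i\notin I}\sE_iF\Bigr\|_2^2=\E F(w)F(w+w')=\E f(z)f(g_0\tau_{w'}g_0^{-1}z),
\]
where $z=g_0\tau_w\mu_\beta g_1$. Because $g_1$ is uniform, $z$ is
uniform and independent of $(g_0,w')$. The last expression is therefore
the inner product of $f$ with the result of applying $\mathsf T$ to $f$
in each coordinate outside $I$. As $f$ is balanced, it is at most
$(2/q)^{K/2}$.

Summing over $I$ gives the bound
$4^Kq^{-\gamma_1K/2}+2^K(2/q)^{K/4}$. Take any
$0<\gamma<\min(\gamma_1/2,1/4)$. For sufficiently large $q$ and all
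$K\geq1$, this bound times the constant lost at the start is at most
$q^{-\gamma K}$.
\end{proof}

\end{document}
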